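# Classical balance is the threshold for 1/N precision in noisy spiking networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A population of $N$ spiking neurons can represent a signal with an error of order $1/N$, far below the $1/\sqrt N$ obtained by averaging. Predictive coding networks achieve this through tight balance, with synapses of order one. Theories of cortical variability instead use classical balance, with synapses of order $1/\sqrt N$. How much balance the precision really requires has remained open. We determine it, up to logarithmic factors, for leaky integrate-and-fire neurons with a fixed level of membrane noise. With synapses of size $b/N$ and $b=N^\chi$, $0<\chi\le1$, the smallest error attainable by any connectivity is $N^{-\min(1,\,1/2+\chi)+o(1)}$, and uniform inhibition attains it. Classical balance, $\chi=1/2$, is therefore necessary and sufficient for error $N^{-1+o(1)}$. This precision is reached from arbitrary initial states and survives delays of nearly $1/b^2$. Without delay we also find the exact leading variance on both sides of the threshold. All results are proved for the finite stochastic network, with no mean-field or linear-response assumption.

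## 1 Introduction

The simplest way to get a reliable signal from unreliable parts is to use many of them [1]. For $N$ independent neurons this gives an error of order $1/\sqrt N$. Boerlin, Machens and Denève [2] showed that recurrent inhibition can do much better. In their network each spike immediately removes its own contribution from the input to all neurons, and the error falls to the size of one spike, $1/N$. The price is *tight balance*: feedforward and recurrent currents of order $N$ must cancel in every cell. An older line of work [3] explains irregular firing through *classical balance*, in which the cancelling currents are of order $\sqrt N$. The corresponding synaptic scaling has been observed in cultured networks [4].

Kadmon, Timcheck and Ganguli [5] put these regimes on one axis by introducing a degree of balance $b$. They asked how the regimes are related, and how little balance suffices for superclassical precision. For a rate network with white noise, their mean-field formula ([5], Eq. (8)) gives a variance proportional to $1/(Nb)$. By that formula, classical balance yields an error of $N^{-3/4}$, and only tight balance yields $1/N$. With a delay $d$ they find an optimal balance of order $1/d$ and an error of order $\sqrt{d/N}$.

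These questions were motivated by spiking networks, for which less is known. Timcheck et al. [6] analyze tightly balanced spiking networks with small delays, explaining effects seen in simulations [7]. The suppression of population noise by inhibition has been studied by simulation and linear response [8, 9]. Rigorous work on strong coupling concerns the limiting mean activity [10, 11]. We know of no result that gives the precision of a noisy spiking network as a function of balance, or that bounds it over all connectivities of a given strength.

We supply both, and the answer differs from that of the rate theory. Up to logarithms, the variance falls as $1/(Nb^2)$ until it meets the limit set by the size of a spike. The two meet at classical balance. Stronger synapses cannot improve the exponent of the error, and no arrangement of weaker ones can match it.

## 2 Linearly decodable codes in noisy spiking networks

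We measure time in units of the membrane time constant. Neuron $i$ has potential $V_i$ and spike count $S_i$. It fires when $V_i$ reaches the threshold $0$, and firing lowers $V_i$ by one:

$$dV_i=(I_i-V_i)\,dt-dS_i(t)+\sum_jJ_{ij}\,dS_j(t-d)+\sigma\,dW_i. \tag{1}$$

The $W_i$ are independent Brownian motions, and $\sigma>0$ does not depend on $N$. When $d=0$ we take $J_{ij}\le0$, so that no convention for instantaneous avalanches is needed. For any $d>0$ the signs are arbitrary. With $S=\sum_iS_i$, the readout and its error about a value $y$ are

$$d\hat x=-\hat x\,dt+\frac{dS}{N},\qquad \varepsilon(y)^2=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E\,[\hat x(t)-y]^2\,dt. \tag{2}$$

As in [5], we work in the adiabatic regime, where the stimulus is a constant $x$. It ranges over a fixed compact subset of $(0,\infty)$. The *balanced network* is

$$J_{ij}=-b/N,\qquad I_i=bx+\mu. \tag{3}$$

Here $\mu=\mu(x)$ is the current at which an isolated neuron fires at rate $x$. It is the unique value that normalizes the stationary density

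$$\psi(y)=\frac{2x}{\sigma^2}\int_{\max(y,-1)}^0e^{[(u-\mu)^2-(y-\mu)^2]/\sigma^2}\,du,\qquad y\le0. \tag{4}$$

The offset $\mu$ only removes a static bias. If it is omitted, our results apply to the value $x'=x+O(1/b)$ that solves $bx'+\mu(x')=bx$. Throughout, $L=\log N$.

## 3 Classical balance suffices in the presence of noise and delays

**Theorem 1.** *For every $D$ there is a constant $C$ such that the following holds for large $N$. Let $L^C\le b\le N$ and $0\le d\le b^{-2}L^{-C}$. Start the balanced network from any state in which the $|V_i(0)|$, and the readout on $[-d,0]$, are at most $N$. Then for every $t\ge L^C$, with probability at least $1-N^{-D}$,*

$$\sup_{[t,t+1]}|\hat x-x|\le L^C\Big(\frac1N+\frac1{b\sqrt N}\Big). \tag{5}$$

*The error $\varepsilon(x)$ obeys the same bound.*

A heuristic explains the difference from rate networks. A rate unit responds to an input of high frequency $\omega$ with amplitude $1/\omega$. A noisy integrate-and-fire population responds with amplitude $1/\sqrt\omega$ [12, 13]. Feedback of gain $b$ therefore corrects errors in a time $1/b^2$ instead of $1/b$. About $N/b^2$ spikes occur in that time, and their Poisson fluctuation moves the readout by $1/(b\sqrt N)$.

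The proof rests on an exact change of variables. Put

$$X_t=\hat x(t)-x,\qquad \alpha_t=bX_t,\qquad a_t=\alpha_{t-d},\qquad Y_i=V_i+a.$$

Then

$$dY_i=(\mu-Y_i)\,dt-dS_i+\sigma\,dW_i, \tag{6}$$

and neuron $i$ fires when $Y_i$ meets the *wall* $a_t$. All of the strong coupling is now in the motion of the wall. This is a finite-$N$ relative of the Stefan formulation in [14].

We must confine the wall to within roughly $N^{-1/2}+b/N$ of zero. At a record low of the wall, the leak has packed too many neurons just below it, and they would fire too fast for the record to occur. Once the wall is bounded below, an averaged identity shows that it is seldom high. A high excursion would then require some neuron to diffuse implausibly far in a short time. This order of argument, and the use of test functions with a pole near the boundary, are borrowed from internal diffusion-limited aggregation [15, 16]. The proof is in Sections A–C of the Supplementary Material (SM).

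## 4 An exact law for the variance of the code

**Theorem 2.** *Let $d=0$ in the balanced network, and let $\varepsilon=\varepsilon(x+\frac1{2N})$. There is a constant $C$ such that, as $N\to\infty$,*

$$\varepsilon^2\sim\begin{cases}\dfrac{\sigma^2\log b}{\pi x\,Nb^2},& L^C\le b\le\sqrt N/L^{C},\\[3mm] \dfrac1{12N^2},& L^C\sqrt N\le b\le N.\end{cases} \tag{7}$$

*The same asymptotics hold for $\inf_y\varepsilon(y)^2$.*

A network only logarithmically above classical balance is thus as precise as a tightly balanced one, including the constant.

The logarithm in (7) arises because each octave of time scales between $1/b^2$ and $1$ contributes equally to the motion of the wall. A similar logarithm was found by Langevin methods for the edge of Brownian particle systems with selection or resetting [17, 18]. Here its cutoff is set by the balance. The proof is in SM D.

## 5 A minimal level of balance for arbitrary connectivity

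Could a more elaborate circuit reach the same precision with weaker synapses? It might use excitation, specialized subpopulations or an internal clock. The next theorem excludes all of these, even for a circuit designed for one known stimulus.

**Theorem 3.** *Fix $K\ge1$. Let $N$ be large and $b\ge1$. Consider any network (1), with any delay and initial state, such that $|J_{ij}|\le b/N$ and $|I_i|\le Kb$. For every $y\in[1/K,K]$,*

$$\varepsilon(y)\ge\max\Big\{\frac{1-o(1)}{\sqrt{12}\,N},\ \frac1{4L^5\,b\sqrt N}\Big\}. \tag{8}$$

The first term is the familiar quantization limit [2, 6]. For the second, we run two copies of the network from the same state with independent noise. Over a time slightly shorter than $1/b^2$, their recurrent inputs cannot separate enough to compensate for the difference in noise. The spike count therefore fluctuates like a sum of independent variables (SM E).

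Theorems 1 and 3 together identify the optimal exponent.

**Corollary.** *Let $b=N^\chi$ with $0<\chi\le1$, let $d\le b^{-2}L^{-C}$, and let $K\ge\max(x+1,1/x)$. The infimum of $\varepsilon(x)$ over the networks of Theorem 3 is*

$$N^{-\min(1,\ 1/2+\chi)+o(1)},$$

*and the balanced network attains this exponent.*

## 6 Discussion

For integrate-and-fire neurons with white membrane noise we have shown the following.

1. Up to logarithms, $1/\sqrt N$ is the weakest synaptic scale that permits $1/N$ precision. The scaling introduced in [3] to explain variability thus also follows from a coding requirement.
2. Uniform inhibition is optimal among all connectivities of the same strength, up to logarithms. Above the threshold it is optimal including the constant.
3. For a delay $d$ below a sufficiently high inverse power of $L$, the choice $b=\min(\sqrt N,d^{-1/2}L^{-C})$ gives error at most $L^{O(1)}(1/N+\sqrt{d/N})$. The square-root law of [5] is therefore achievable down to the size of one spike, with balance of order $d^{-1/2}$ instead of $d^{-1}$.

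The results are asymptotic, and we have not optimized the logarithms. We expect the two expressions in (7) to add in the window between their ranges, but have not proved this. We do not prove that the delay tolerance is optimal. The upper bounds do not cover rapidly varying stimuli or random weight disorder. Finally, colored noise or a soft threshold changes the high-frequency response of a neuron, and may change the exponents.

# Supplementary material

## A Typical noise and counting estimates

**Conventions.** In A–C we set $\Lambda=L^{C_0}$, with the constant $C_0$ chosen last, and assume $\Lambda^8\le b\le N$ and $b\sqrt d\le\Lambda^{-3}$. We write $u\lesssim v$, or $u=\tilde O(v)$ for absolute values, if $u\le L^Cv$ with $C$ independent of $C_0$. Terms of size $O(N^{-2})$ are called negligible.

Let $m_t$ be the empirical measure of the $Y_i(t)$, and let $U_t=\max_iY_i(t)\le a_t$. A spike at time $t$ occurs at the *level* $a_{t-}=U_{t-}$.

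The Ornstein–Uhlenbeck (OU) generator is $\mathcal L=\frac{\sigma^2}2\partial_y^2+(\mu-y)\partial_y$. Its semigroup $P_s$ has a Gaussian kernel $p_s(y,\cdot)$ with mean $y_s=\mu+(y-\mu)e^{-s}$ and variance $v_s=\sigma^2(1-e^{-2s})/2$. For bounded $y'<\ell$ and $s\le1/4$, the kernel killed at $\ell$ satisfies

$$p^\ell_s(y,y')\le C\min\{s^{-1/2},(\ell-y')/s\}\,e^{-c(y-y')^2/s}. \tag{S1}$$

This follows from the Brownian reflection formula, because the Girsanov density is at most $\exp[(y-\mu)^2/2\sigma^2+s/2]$.

Let $r_i(t)=e^{-t}\hat x(0)+\int_0^te^{-(t-u)}dS_i$. The mean of the $r_i$ is $\hat x$, and the $Z_i=Y_i+r_i$ are independent OU processes. Just after a spike of neuron $i$,

$$r_i=Z_i-a_{t-}+1\le Z_i+bx+1,$$

and $r_i$ decays between spikes. Hence each moment of $\hat x(t)$ is bounded by a power of $N$, uniformly in $t$. Events of probability $N^{-D}$ with $D$ large therefore do not affect our mean-square estimates.

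**Typical noise.** We work in a time window of length at most $L^9$ that begins after time $L^2$. The following hold throughout it with probability $1-N^{-D}$.

- **(N1)** We have $|Z_i|\le C\sqrt L$ and $N^{-1}\sum_iZ_i\ge\mu-1$. Noise increments over a time $s\le1$ are at most $C\sqrt{Ls}+N^{-9}$.
- **(N2)** The *free continuation* of $Y_i$ from time $t$ solves (6) without resets. Given the past, these continuations are independent. By Chernoff's bound, each count of them used below lies in $[\lambda/2-CL,\,2\lambda+CL]$, where $\lambda$ is its conditional mean.
- **(N3)** Each continuous martingale used below obeys $|M|\le C\sqrt{L\langle M\rangle}+N^{-9}$ at all times. This is the exponential martingale inequality, summed over dyadic values of $\langle M\rangle$.

We take a union bound over times and parameters on a grid of mesh $N^{-20}$, so these may be chosen after seeing the trajectory. Off the grid, (N1) extends the counts at the cost of moving interval endpoints by $O(N^{-9})$. For a martingale we round the terminal time of its test function up to the grid and stop at the actual time. These changes do not affect any estimate below.

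Each lemma holds after discarding an initial stretch of the window of length at most $L^6$.

**Lemma 1.** *We have $|Y_i|\le C\sqrt L$, $\alpha\ge-C$ and $|X|\lesssim b^{-1/2}$.*

*Proof.* The drive is $O(b)$ and the synapses are inhibitory. By (N1), successive spikes of one neuron are therefore at least $2c/b$ apart, where $c/b>d$. Thus $\hat x(t)\le\hat x(t-d)+1$, and

$$a_t\ge N^{-1}\textstyle\sum_iY_i(t)\ge\mu-2-x-a_t/b.$$

This gives $\alpha\ge-C$. The formula for $r_i$ at spikes then bounds $r_i$, $|Y_i|$ and $\hat x$ by $C\sqrt L$.

The wall descends at speed at most $Cb\sqrt L$, and $bd\le\sqrt d$. A neuron that fires in $[t,t+d]$ therefore starts within $\tilde O(\sqrt d+N^{-9})$ of $a_{t-}$. It has also moved freely since time $t-c/b$, and the free transition density over that time is at most $C\sqrt b$. By (N2), the number of such neurons is $\lesssim N\sqrt{bd}+1\lesssim N/\sqrt b$.

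At a spike, $\alpha$ exceeds the level by at most $b/N$ times this number. Between spikes $\alpha$ decreases. Hence $\alpha\lesssim\sqrt b$. ∎

In particular, no $Y_i$ rises by more than $C\sqrt{Ls}+N^{-9}$ in a time $s\le1$.

We improve Lemma 1 by induction on a scale $A$. Write $\delta=A/\Lambda^2$ and $\rho=A/\Lambda^3$, and consider the hypothesis

$$\mathrm H(A):\qquad \alpha\ge-A,\qquad U\le A,\qquad |X|\le\rho.$$

Lemma 1 gives $\mathrm H(A_0)$ with $A_0=C\sqrt L$. From now on either $A=A_0$, or $A$ is *small*, meaning $\Lambda^5/\sqrt N\le A\le1/L$.

**Lemma 2.** *Assume $\mathrm H(A)$ with $A$ small.*

*(a) For $y\ge A$, $m_t([-y,\infty))\lesssim y^2$. If also $y\le1/4$, an interval $J\subset[-y,A]$ has $m_t(J)\lesssim|J|y+1/N$.*

*(b) A time interval of length $s\le1$ contains $\lesssim N(s+A^2)$ spikes.*

*(c) If $d\le A^2$, a closed time interval of length $d$ contains $\lesssim NA\sqrt d+1$ spikes.*

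*Proof.* A neuron stays below $-1/2$ for a time $s_0=c/L$ after firing. A neuron in $J$ has therefore moved freely, and stayed below $A$, during the last $s_0$. By (S1) this has conditional probability at most $C|J|y/s_0$. Now (N2) gives (a), the case $y>1/4$ being trivial.

In a time $s\le s_0$ each neuron fires at most once, and only if it starts above $-2A-C\sqrt{Ls}$. This gives (b), after subdividing longer intervals. In (c), the neurons that fire start within $\tilde O(\sqrt d+N^{-9})$ of the wall, so the interval bound in (a) applies. ∎

## B An identity for the wall, and the effect of delays

Let $f(s,y)$ solve $\partial_sf=\mathcal Lf$ for $0\le s\le T_0:=L^2$. Primes denote derivatives in $y$, and dots derivatives in $s$. Set

$$g(s,y)=f(s,y)-f(s,y-1),\qquad \psi_\ell=\psi(\cdot-\ell).$$

Integrating (4) by parts gives $\langle\psi_\ell,\mathcal Lf\rangle=x\,g(s,\ell)-\ell\langle\psi_\ell,f'\rangle$. Apply Itô's formula to $\langle m_t,f(T-t)\rangle$ on $(T-T_0,T]$, subtract this relation, and use $dS/N-x\,dt=dX+X\,dt$. The result is

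$$\langle m_T-\psi_\ell,f(0)\rangle=M-\ell\int_0^{T_0}\langle\psi_\ell,f'(s)\rangle\,ds-\Theta-\Gamma, \tag{S2}$$

where, with $s=T-t$,

$$M=\frac\sigma N\sum_i\int f'(s,Y_i)\,dW_i,\qquad \Theta=\int[g(s,a_{t-})-g(s,\ell)]\frac{dS_t}N,\qquad \Gamma=\int g(s,\ell)\,(dX_t+X_t\,dt).$$

We have dropped $\langle m_{T-T_0}-\psi_\ell,f(T_0)\rangle$, which is negligible because $f'$ decays like $e^{-s}$.

Write $g_0(s)=g(s,\ell)$, and suppose that

$$|g_0(T_0)|+\int|g_0|+\int(\dot g_0)_+\lesssim z. \tag{S3}$$

Under $\mathrm H(A)$, integration by parts then gives

$$\Gamma=\int_0^{T_0}(X_T-X_{T-s})\,(\dot g_0)_-\,ds+\tilde O(z\rho),\qquad \int_0^{T_0}s\,(\dot g_0)_-\,ds\lesssim z. \tag{S4}$$

So $\Gamma$ has a definite sign, up to a small error, when $X_T$ is a record high or low.

Put $\tilde s=s+N^{-4}$. We say that $f$ has *width* $z$ if, for some interval $J$ of length at most $2z$ within distance $CA$ of zero,

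$$|f'(s,y)|\le\begin{cases}C\min\{\tilde s^{-1/2},z/\tilde s\}\,e^{-c\,\mathrm{dist}(y,J)^2/\tilde s},&s\le1/4,\\ Cze^{-s},&s>1/4.\end{cases}$$

The Gaussian formula shows that $f=P_{\tilde s}1_J$ has width $z$. Let $\tau_z$ be the time at which $\sigma W$ first reaches $z$, and let $F_z$ be its density.

**Lemma 3.** *Assume $\mathrm H(A)$.*

*(a) If $f$ has width $z$, then $|M|\lesssim(A+z)/\sqrt N$.*

*Now let $A$ be small, $A\le z\le1/4$ and $f=P_{\tilde s}1_J$.*

*(b) If $J=(\ell,\ell+z)$ and $|\ell|\le A$, then $g_0(s)-\frac12\mathbb P(\tau_z>s)$ has supremum norm and total variation $\lesssim z$. In particular (S3) holds.*

*(c) If $\ell=0$ and $J=(0,z)$ or $(-z,z)$, then $|\langle m_T-\psi,f(0)\rangle+\Gamma|\lesssim Az$.*

*Proof.* (a) The tail bound in Lemma 2(a) holds trivially when $A=A_0$. In either case it gives

$$N\langle M\rangle\lesssim z^2+\int_0^{1/4}(A^2+z^2+s)\min\{\tilde s^{-1},z^2\tilde s^{-2}\}\,ds\lesssim(A+z)^2.$$

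(b) Let $\Phi$ be the normal distribution function. Then $P_s1_J(\ell)=\Phi(z/\sqrt{v_s}-w_s)-\Phi(-w_s)$, where $w_s=(\mu-\ell)(1-e^{-s})/\sqrt{v_s}$. Also $\frac12\mathbb P(\tau_z>s)=\Phi(z/\sigma\sqrt s)-\frac12$.

For $s\le1$ we have $w_s=O(\sqrt s)$, $\dot w_s=O(s^{-1/2})$ and $v_s=\sigma^2s(1+O(s))$. The derivatives of the two expressions thus differ by $O(\min\{s^{-1/2},z/s\})$. For $s\ge1$ both derivatives are $O(zs^{-3/2})$. The reset term $P_s1_J(\ell-1)$ has derivative $O(ze^{-s})$. Integrating proves the claim, since the shift by $N^{-4}$ contributes negligibly.

(c) All levels lie in $[-A,A]$, so the integrand of $\Theta$ is at most $2\min\{1,A\sup|f'(s)|\}$ in absolute value. Summing over time blocks of length $A^2$ with Lemma 2(b) gives $|\Theta|\lesssim Az$. Now use (S2) and (a). ∎

**Lemma 4.** *Under $\mathrm H(A)$, $\alpha_{t-d}-\alpha_t\lesssim\rho$. If $A$ is small, then also $\alpha_t-a_{t-}\lesssim\rho+b/N$.*

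*Proof.* Suppose first that $d\le A^2$, which includes the case $A=A_0$. Since $\alpha$ descends at speed at most $2xb$, and $bd\le bA\sqrt d\le\rho$, the first bound holds. The second follows from Lemma 2(c).

Now let $d>A^2$. It suffices to prove $|X_t-X_{t-d}|\lesssim A\sqrt d$. Set $X=0$ before the stretch on which $\mathrm H(A)$ holds. Apply Lemma 3(b,c) with $J=(0,z)$, for which $|\langle m_T-\psi,f(0)\rangle|\lesssim A^2$ by Lemma 2(a). Since $\mathbb P(\tau_z>T_0)\le Cz$, integration by parts gives

$$|X-F_z*X|\lesssim Az\qquad(A\le z\le1/4).$$

We have $F_{2z}=F_z*F_z$, so $F_z*X-F_{2z}*X=F_z*(X-F_z*X)$. Moreover $\int|\dot F_z|\le C/z^2$ and $\int_1^\infty|\dot F_z|\le Cz$. One time unit later, this difference is therefore Lipschitz with constant $\lesssim A/z$.

Sum over $z=2^j\sqrt d$ up to a value of order one, at which $F_z*X$ is $CA$-Lipschitz. This shows that $F_{\sqrt d}*X$ has Lipschitz constant $\lesssim A/\sqrt d$. It differs from $X$ by $\tilde O(A\sqrt d)$, and the claim follows. ∎

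## C Confinement of the wall

**Lemma 5.** *$\mathrm H(A)$ implies $\alpha\ge-\delta$.*

*Proof.* Suppose $\alpha_{t_*}<-\delta$. Let $T$ maximize $-\alpha_{t-}\,e^{-(t_*-t)/L^3}$ on $[t_*-L^5,t_*]$. Then $T\ge t_*-L^4$, and $\delta_1:=-\alpha_{T-}$ lies between $\delta$ and $\min(A,C)$. For a small constant $\theta$, set

$$\ell=-\delta_1(1+2/L),\qquad z=\theta\delta_1,\qquad T'=T-z^2.$$

Maximality and Lemma 4 give, for $0<s\le T_0+2$,

$$\alpha_{T-s}\ge\ell,\qquad X_{T-}-X_{T-s}\le\rho s,\qquad a_{T-}\le\ell+z. \tag{S5}$$

*The test function.* Let $\varphi$ increase smoothly from $0$ at $\ell-2z$ to $1$ at $\ell-z$, with $\varphi'\le2/z$. Solve $\partial_sf=\mathcal Lf$ on $y<\ell$ with $f(0)=\varphi$ and $f'(s,\ell)=0$. Differentiating the equation shows that

$$f'(s,y)=e^{-s}\int p_s^\ell(y,y')\,\varphi'(y')\,dy'\ge0.$$

We need three properties.

First, $f$ has width $z$, by (S1) and the semigroup property.

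Second, (S3) holds and $\int(\dot g_0)_-\le C$. Indeed $\dot f(s,\ell)=\frac{\sigma^2}2f''(s,\ell)\le0$, and $f(s,\ell)=\int f'(s,y)\,dy\le Cz/\sqrt s$ for $s\le1/4$. Near $\ell-1$ the function $f'$ vanishes initially and is $O(ze^{-s})$. The interior gradient estimate for parabolic equations then gives $|\dot f(s,\ell-1)|\le Cze^{-s}$.

Third, $\int_0^{T_0}\langle\psi_\ell,f'\rangle\,ds\ge cz$. The Dirichlet Green function of $1-\mathcal L$ is positive, with a simple zero at $y'=\ell$. It is therefore at least $c(\ell-y')$ for $y\in[\ell-2,\ell-1]$ and $y'\in[\ell-\frac12,\ell]$. On that range of $y$ we have $\psi_\ell\ge c$. The constants are uniform because $\ell$ is bounded.

*Many neurons lie near the wall.* Extend $f$ by $f(s,y)=f(s,\ell)$ for $y>\ell$. The extension is $C^1$ and satisfies $\mathcal Lf-\partial_sf\ge0$. So (S2), applied at time $T'$, holds with "$\ge$". For $u\ge\ell$ we have $g(s,u)\le g(s,\ell)$, and hence $\Theta\le0$.

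Since $X$ descends at speed at most $2x$, (S5) gives $X_{T'}-X_{T'-s}\le3xz^2+\rho s$. By (S4), $\Gamma\le Cz^2+\tilde O(z\rho)$. Therefore

$$m_{T'}([\ell-2z,\infty))\ge c\,\delta_1z-Cz^2-\tilde O(z\rho+A/\sqrt N)\ge\frac{c\,z^2}{2\theta}$$

for small $\theta$. The last step uses $\rho\le\delta_1/\Lambda$ and $A/\sqrt N\le\delta_1^2/\Lambda$.

*They fire too quickly.* By (N2), a fixed fraction of these neurons, independent of $\theta$, have free continuations above $\ell+z$ at time $T$. By (S5) they must have fired in $(T',T)$. But the number of spikes in that interval is

$$N\Big(xz^2+X_{T-}-X_{T'}+\int_{T'}^TX\,dt\Big)\le2xNz^2.$$

This is a contradiction when $\theta$ is small. ∎

**Lemma 6.** *Assume $\mathrm H(A)$ and $\alpha\ge-\delta$.*

*(a) If $A=A_0$, then $U\le1/L$.*

*(b) If $A$ is small and $X_T-X_{T-s}\ge-\rho s-\delta A$ for all $s\le T_0$, then $U_{T-}\lesssim A/\Lambda$.*

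*Proof.* Take $\ell=-\delta$. If some spike in $(T-h^2,T]$ has level below $\ell+h$, then all neurons were below $h$ at that moment, and so $U_{T-}\le C\sqrt L\,h$. We find such a spike by bounding the number $n_h$ of spikes in that interval whose level is at least $\ell+h$.

Both parts use the ramp $(y-\ell)_+$. With $Z$ an OU process, the ramp contributes

$$e^{-s}\big[\mathbb P_u(Z_s>\ell)-\mathbb P_{u-1}(Z_s>\ell)\big] \tag{S6}$$

to $g'(s,u)$. This is nonnegative, and it is at least $ce^{-2s}$ for $u\in[\ell,\ell+\frac14]$. The ramp's contribution to $g_0$ has bounded size and variation.

(a) Apply (S2) to the ramp alone. Here $0\le f'\le e^{-s}$ and $\langle m_T-\psi_\ell,f(0)\rangle\ge0$. So

$$ch\,n_h/N\le\Theta\lesssim N^{-1/2}+\delta+\rho\lesssim\delta.$$

The interval contains at least $N(xh^2-3\rho)$ spikes. This exceeds $n_h$ if $h^3=L^C\delta$. Hence $U\lesssim\delta^{1/3}$, which gives $U\le1/L$ when $C_0$ is large.

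(b) Let $z=8A$, so that all levels lie in $[\ell,\ell+z/4]$. Take

$$f=P_{\tilde s}\big[\varphi_0+K_2z\,(y-\ell)_+\big],\qquad \varphi_0=1_{y>\ell}-e^{-K_1z}1_{y>\ell+z}.$$

For $u\in[\ell,\ell+z/4]$ and a large constant $K_1$,

$$\log\frac{p_s(u,\ell+z)}{p_s(u,\ell)}=\frac{z(u_s-\ell-z/2)}{v_s}\le K_1z-\frac{z^2}{4v_s},$$

because $|u_s-u|\le Cv_s$. Consequently

$$(P_s\varphi_0)'(u)\ge\big(1-e^{-z^2/4v_s}\big)\,e^{-s}p_s(u,\ell).$$

For $s\le1/4$ we have $|(P_s\varphi_0)'(u-1)|\le Cz$. For $s\ge1/4$ we have $|(P_s\varphi_0)''|\le Cze^{-2s}$. By (S6), a large constant $K_2$ therefore makes $g'(s,u)\ge0$ for all $s$, and $g'(s,u)\ge(P_{\tilde s}\varphi_0)'(u)$ for $\tilde s\le1/4$. Integrating over $u\in[\ell,\ell+h]$ gives

$$\Theta\ge c\,n_h/N\qquad(N^{-1}\le h\le z/4).$$

Next, $f$ is $P_{\tilde s}1_{(\ell,\ell+z)}$ plus a function whose $y$-derivative is $O(z\tilde s^{-1/2}e^{-s/2})$. That function contributes $O(z)$ to the size and variation of $g_0$. Lemma 3 thus gives (S3) and $|M|\lesssim z/\sqrt N$.

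Since $\psi_\ell(y)\le C(\ell-y)$, we have $\int\langle\psi_\ell,|f'|\rangle\,ds\lesssim z$, and $\langle\psi_\ell,f(0)\rangle$ is negligible. By (S4) and the hypothesis on $T$, $-\Gamma\lesssim\delta A$. As $f(0)\ge0$, (S2) now yields $n_h\lesssim N\delta A$.

The interval contains at least $N(xh^2/2-\delta A)$ spikes. This exceeds $n_h$ if $h^2=L^C\delta A$, and then $h\lesssim A/\Lambda$. ∎

**Proof of Theorem 1.** Lemmas 1, 5 and 6(a) give $\mathrm H(1/L)$. We show that $\mathrm H(A)$ implies $\mathrm H(A/2)$ when $A$ is small.

Lemma 5 gives the lower bound on $\alpha$. Lemma 4, applied at the most recent spike, gives

$$\alpha\le A+\tilde O(\rho+b/N),\qquad\text{so}\qquad |X|\lesssim A/b+1/N. \tag{S7}$$

In particular $|X|\le\rho/2$. It remains to bound $U$.

If $b>NA/\Lambda$, then (S7) gives $|X|\lesssim\Lambda/N$, whereas $\delta A\ge\Lambda^8/N$. Lemma 6(b) then applies at every time, so $U\le A/2$.

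If $b\le NA/\Lambda$, then $\alpha\le2A$. Suppose that $\alpha_{t_*}>A/2$, and let $T$ maximize $\alpha_te^{-(t_*-t)/L^3}$ on $[t_*-L^5,t_*]$. This function decreases between spikes, and the maximum is not at the left endpoint, so $T$ is a spike time. Maximality gives $X_T-X_{T-s}\ge-\rho s$. By Lemmas 4 and 6(b),

$$\alpha_T\le U_{T-}+\tilde O(\rho+b/N)\lesssim A/\Lambda.$$

This contradicts $\alpha_T>A/2$. Hence $U\le a\le A/2$.

After $O(L)$ halvings, which take time $O(L^7)$, we reach $A\le2\Lambda^5/\sqrt N$. Then (S7) is (5). The moment bound in Section A gives the statement about $\varepsilon(x)$. ∎

## D The exact variance

Here $d=0$, and we now absorb $\Lambda$ into $\lesssim$.

### D.1 Above classical balance

By Section C, all levels are $\tilde O(N^{-1/2})$. If $b\ge L^C\sqrt N$, then just before every spike $\hat x=x+o(1/N)$. The readout jumps by $1/N$ and descends at speed $x(1+o(1))$ until the next spike. Thus the time distribution of $N(\hat x-x)$ is asymptotically uniform on $[0,1]$. This proves the second case of Theorem 2.

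### D.2 A linear equation below classical balance

Now let $b\le\sqrt N/L^C$. Choose $A\lesssim N^{-1/2}$ such that $\mathrm H(A)$ and $|\alpha|\le A$ hold with high probability. By enlarging $C$ we can make $bA$ smaller than any given power of $1/L$. Set

$$z=(A^2/b)^{1/3},\qquad \varphi(y)=2b\,e^{-2xby/\sigma^2}1_{y>0},\qquad f(s)=P_{\bar s}\varphi,\qquad \bar s=s+z^2.$$

Then $A\ll z\ll1/b$. The function $\varphi$ is chosen so that, with $\delta_0$ the Dirac mass,

$$\int\varphi=\frac{\sigma^2}x,\qquad x\varphi'+\frac{\sigma^2}{2b}\varphi''=\sigma^2\delta_0'. \tag{S8}$$

For $s\le1$ and $j\le3$,

$$|\partial_y^jf|\le C\min\{b,\bar s^{-1/2}\}\,\bar s^{-j/2}, \tag{S9}$$

with an extra factor $e^{-cy^2/\bar s}$ when $y<0$. For $s\ge1$ the bound is $Ce^{-js}$.

Apply (S2) with $\ell=0$. By Lemma 2(a), its left side is $\tilde O(bz^2)$. Since $g(0,0)=b(1+O(bz))$, integration by parts gives

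$$\Gamma=\alpha_T+\frac1b\int(\dot g+g)(s,0)\,\alpha_{T-s}\,ds+O(Abz).$$

In $\Theta$, write $dS/N=x\,dt+(\alpha\,dt+d\alpha)/b$. By (S9) and Taylor's formula, the first term contributes $x\int g'(s,0)\alpha_{T-s}\,ds+\tilde O(bA^2)$. The second contributes $\tilde O(A^2/b)$.

For the third, apply the chain rule to $G(T-t,\alpha_t)$, where $G(s,y)=\int_0^y[g(s,u)-g(s,0)]\,du$. By (S9), the boundary terms and $\int|\dot G|$ are $O(bA^2/z)$. The second-order jump corrections total at most $(b/N)^2\int\sup|g'|\,dS\lesssim b^2/N$, by Lemma 2(b). So the third term is $\tilde O(A^2/z+b/N)$.

All these errors are $\tilde O(A(bA)^{1/3})=o(N^{-1/2})$. Using the moment bound on the exceptional event, we obtain, uniformly for large $T$,

$$\alpha_T+(k_N*\alpha)(T)=M_T+E_T,\qquad \|E_T\|_2=o(N^{-1/2}). \tag{S10}$$

Here $M_T$ is the martingale term of (S2), and $k_N(s)=[xg'+(\dot g+g)/b](s,0)$ for $s\le T_0$, with $k_N=0$ afterwards. By (S8),

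$$xf'+\frac{\dot f+f}b=\sigma^2e^{-2\bar s}P_{\bar s}\delta_0'+(1-e^{-\bar s})xf'+\frac{(\mu-y)f'+f}b.$$

For $s\le1$ each term on the right is $O(s^{-1/2})$ at $y=0$ and $y=-1$. For $s\ge1$ the difference between these two points is $O(e^{-s})$. Since $\varphi\to(\sigma^2/x)\delta_0$, dominated convergence gives $k_N\to k$ in $L^1$, where

$$k(s)=\sigma^2\big[\partial_yp_s(0,0)-\partial_yp_s(-1,0)\big].$$

### D.3 Inverting the equation

We use the Paley–Wiener theorem ([19], Chapter 2, Theorem 4.1). If $k\in L^1(0,\infty)$ and its Laplace transform satisfies $1+\hat k(\lambda)\ne0$ for $\operatorname{Re}\lambda\ge0$, then $\delta_0+k$ has a convolution inverse $\delta_0-r$ with $r\in L^1$.

To check the condition, put $w(y)=\int_0^\infty e^{-\lambda s}\partial_yp_s(y,0)\,ds$ for $y<0$. We have

$$\partial_yp_s(y,0)=-\frac{e^{-s}}{v_s}\big[ye^{-s}+\mu(1-e^{-s})\big]\,p_s(y,0).$$

As $y\uparrow0$, the part containing $ye^{-s}$ concentrates at $s=0$ with mass $1/\sigma^2$. Hence $1+\hat k(\lambda)=\sigma^2[w(0-)-w(-1)]$.

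The function $w$ is bounded and solves $\mathcal Lw=(\lambda+1)w$. If $\tau$ is the OU passage time from $-1$ to $0$, it follows that

$$1+\hat k(\lambda)=\sigma^2w(0-)\big(1-\mathbb Ee^{-(\lambda+1)\tau}\big).$$

The last factor is nonzero. Suppose that $w(0-)=0$, so that $w\equiv0$. Mehler's expansion gives $p_s(0,0)=\sum_{n\ge0}c_ne^{-ns}$ with $c_n\ge0$ and $c_0>0$. The function

$$B(y)=\int_0^\infty e^{-\lambda s}[p_s(y,0)-c_0]\,ds$$

satisfies $B'=w=0$ and $(\lambda-\mathcal L)B=-c_0$ on $y<0$. Therefore

$$0=c_0+\lambda B(0)=c_0+\sum_{n\ge1}\frac{c_n\lambda}{\lambda+n}.$$

The right side has real part at least $c_0$, a contradiction.

Inversion is continuous in the convolution algebra. So for large $N$, $\delta_0+k_N$ has an inverse $\delta_0-r_N$, and $r_N\to r$ in $L^1$. The contribution of any initial time interval vanishes as $T\to\infty$. Thus (S10) gives, in $L^2$,

$$\alpha_T=M_T-(r_N*M)(T)+o(N^{-1/2}). \tag{S11}$$

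### D.4 The variance of the martingale

We have $\mathbb EM_T^2=(\sigma^2/N)\,\mathbb E\int\langle m_{T-s},f'(s)^2\rangle\,ds$. We first replace $m$ by $\psi$.

In Lemma 3(c) take $J=(-y,y)$. The corresponding $g_0$ has bounded variation, so $|\Gamma|\lesssim A/b$. With Lemma 2(a), this gives

$$|(m_t-\psi)([-y,\infty))|\lesssim A(|y|+1/b),\qquad -A\le y\le1/4.$$

Integrate by parts in $y$ and use (S9). The replacement changes the time integral by at most

$$O(1)+L^C\!\int_0^1A(\sqrt{\bar s}+1/b)\min\{b^2,1/\bar s\}\frac{ds}{\bar s}=O(1)+\tilde O(Ab)=O(1).$$

The first $O(1)$ covers positions below $-1/4$ and times $s\ge1$.

By (S9), $\langle\psi,f'^2\rangle\le C\min\{b^2,1/s\}$. When $s\to0$ and $b^2s\to\infty$, the function $\varphi$ acts as a point mass $\sigma^2/x$, and $\psi(y)\sim2x|y|/\sigma^2$. Rescaling $y$ by $\sqrt s$ and using dominated convergence, we find, with $v=\sigma^2s$,

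$$\langle\psi,f'^2\rangle\sim\frac{\sigma^4}{x^2}\cdot\frac{2x}{\sigma^2}\int_0^\infty\frac{y^3e^{-y^2/v}}{2\pi v^3}\,dy=\frac1{2\pi xs}.$$

Integrating from $b^{-2}$ to $1$ gives $\mathbb EM_T^2\sim\sigma^2\log b/(\pi xN)$.

For fixed $u>0$, only the part of $M_{T+u}$ with $s\ge u$ is correlated with $M_T$. That part has variance $O_u(1/N)$, so the correlation coefficient tends to zero. Since $r_N\to r$ in $L^1$, it follows that $\|r_N*M\|_2=o(\|M_T\|_2)$.

By (S11), $\mathbb E\alpha_T^2\sim\sigma^2\log b/(\pi xN)$ and $\mathbb E\alpha_T=o(N^{-1/2})$. Finally $X=\alpha/b$, and the offset $1/2N$ is of lower order. This proves Theorem 2. ∎

## E The lower bound for arbitrary connectivity

Write $\varepsilon=\varepsilon(y)$. Constants now depend only on $K$ and $\sigma$.

### E.1 The size of one spike

Suppose $\varepsilon\le1/N$. By (2), along a sequence $T\to\infty$ we have $\mathbb ES(T)\le NT(y+o(1))$. The readout crosses a level $u$ downward at most $S(T)+1$ times, each time at speed $u$. Its mean occupation density on $|u-y|\le N^{-1/2}$ is therefore at most $N(1+o(1))$. A probability distribution with this property has second moment about $y$ at least $(1-o(1))/12N^2$.

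This proves the first bound in (8). It implies the second when $b\ge\sqrt N/L^5$.

### E.2 Noise that feedback cannot correct

Let $b\le\sqrt N/L^5$, and set

$$h=b^{-2}L^{-7},\qquad H=hL^2,\qquad n=Nh\ge L^3,\qquad r_0=\frac bN\sqrt n\le\frac{\sqrt h}{L^5}.$$

We derive a contradiction from $N\varepsilon\le\theta^2\sqrt n$, where $\theta$ is a small constant. This gives $\varepsilon\ge\theta^2/(L^{7/2}b\sqrt N)$, which suffices.

Choose $t$ uniformly from a very long time interval. Let $Q(s)$ and $Q_d(s)$ count the spikes in $(t,t+s]$ and $(t-d,t-d+s]$. By (2), both are within $5N\varepsilon$ of $Nys$ in $L^2$ for $s\le1$. Apply Chebyshev's inequality at $s=h$ and at $s=2^k\theta\sqrt n/N$, $k\ge0$. By monotonicity, the following event $\mathcal E$ has probability at least $1-C\theta^2$:

$$|Q(h)-yn|\le\theta\sqrt n,\qquad Q(s)+Q_d(s)\le C(Ns+\theta\sqrt n)\quad\text{for all }s\le H.$$

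Until its next spike, neuron $j$ obeys

$$e^sV_j(t+s)=-\beta_j+u_j(s)+B_j(s).$$

Here $\beta_j=-V_j(t)$, $B_j(s)=\sigma\int_0^se^v\,dW_j(t+v)$, and

$$u_j(s)=I_j(e^s-1)+\sum_kJ_{jk}\int_0^se^v\,dS_k(t+v-d).$$

On $\mathcal E$ we have $|u_j(s)|\le C(bs+r_0)$ for $s\le H$. Outside a further event of probability $o(1)$, no neuron fires twice in this time.

*Step 1: few neurons are near threshold.* Let $\mathcal R$ be the event, determined at time $t$, that

$$\#\{j:\beta_j\le r\}\le C(Nr^2+\theta\sqrt n)\qquad\text{for all }r\le\sqrt H. \tag{S12}$$

We claim that $\mathbb P(\mathcal E\setminus\mathcal R)=o(1)$. Take a dyadic $r\in[r_0,\sqrt H]$ for which this set has at least $\theta\sqrt n$ members. By Chernoff's bound, a fixed fraction of them have $B_j(r^2)>C'r$, where $C'$ is a large constant. On $\mathcal E$ we have $|u_j(r^2)|\le Cr$, so these neurons fire by time $r^2$. The bound on $Q(r^2)$ gives (S12). Smaller $r$ are covered because $Nr_0^2\le1$.

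*Step 2: a second copy.* Continue the network from time $t$ a second time, with independent noise. Mark its quantities with a star, and define

$$R_j(s)=\sup_{v\le s}\,[-\beta_j+u_j^*(v)+B_j(v)],\qquad \xi_j(s)=1\{R_j(s)\ge0\}.$$

These use the input of the second copy and the noise of the first. Condition on the past and on the second copy, assuming $\mathcal R\cap\mathcal E^*$. The $R_j$ are then independent. Let $\pi_j(s)$ be the conditional mean of $\xi_j(s)$.

For $r_0\le r\le\sqrt h$ and $s\le h$, we claim that

$$\sum_j\mathbb P(|R_j(s)|\le r)\le C\big(\theta\sqrt n+rL^{3/2}N\sqrt h\big). \tag{S13}$$

Neurons with $\beta_j>\sqrt H$ contribute at most $Ne^{-cL^2}$. If $Cr\le\beta_j\le\sqrt H$, put $s_j=\beta_j^2/(CL)$. Except with probability $N^{-10}$, the path stays below $-\beta_j/2$ until time $s_j$. Its supremum over $[s_j,s]$ is $B_j(s_j)$ plus an independent variable, and so has density at most $C/\sqrt{s_j}$. The $j$th term is therefore at most $\min\{1,Cr\sqrt L/\beta_j\}+N^{-10}$. Summing with (S12) proves (S13).

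By (S12), at most $CnL^2$ neurons have $\beta_j\le\sqrt H$. Bernstein's inequality thus gives, with probability $1-o(1)$, for all $i$, all $s\le h$ and all $r\in[r_0,\sqrt h]$,

$$\Big|\sum_jJ_{ij}(\xi_j-\pi_j)(s)\Big|\le CL^{3/2}r_0,\qquad \#\{j:|R_j(s)|\le r\}\le CL^{3/2}(\sqrt n+rN\sqrt h). \tag{S14}$$

For uniformity, it suffices to consider dyadic $r$. Each sum is a difference of sums of independent monotone processes, so in $s$ it suffices to check polynomially many quantiles of their means.

*Step 3: the two inputs stay close.* Let $\Delta=\max_j\sup_{s\le h}|u_j(s)-u_j^*(s)|$. On $\mathcal E\cap\mathcal E^*$ we have $\Delta\le C(bh+r_0)\le\sqrt h$.

The true count $S_j(t+s)-S_j(t)$ equals $\xi_j(s)$ unless $|R_j(s)|\le\Delta$. Since $b\sqrt h=L^{-7/2}$, (S14) gives

$$\Big|\sum_jJ_{ij}\big[S_j(t+s)-S_j(t)-\pi_j(s)\big]\Big|\le CL^{3/2}r_0+C\Delta/L^2.$$

Exchanging the copies gives the same bound for $S^*$, with probabilities $\tilde\pi_j$ computed from the input $u$. By (S13), $(b/N)\sum_j|\pi_j-\tilde\pi_j|$ obeys this bound too.

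The spikes emitted before $t$ are common to both copies. Integrating by parts in the definition of $u_j$ therefore gives $\Delta\le CL^{3/2}r_0+C\Delta/L^2$. Hence

$$\Delta\le r_1:=CL^{3/2}r_0.$$

*Step 4: the count must fluctuate.* It follows that $Q(h)$ differs from $\Xi=\sum_j\xi_j(h)$ by at most $\#\{j:|R_j(h)|\le r_1\}$. By (S13), this number has conditional mean at most $C(\theta+L^{-1/2})\sqrt n$. Markov's inequality and the definition of $\mathcal E$ give

$$\mathbb P\big(\mathcal R,\ \mathcal E^*,\ |\Xi-yn|\le2\sqrt{\theta n}\big)\ge1-C\sqrt\theta-o(1). \tag{S15}$$

Conditionally, however, $\Xi$ is a sum of independent Bernoulli variables. If $\sum_j\pi_j(h)<yn/2$, Chebyshev's inequality bounds the conditional probability of the event in (S15) by $C/n$.

Otherwise, use (S12) to choose a constant $\gamma>0$, independent of $\theta$, such that at most $yn/4$ neurons have $\beta_j\le\gamma\sqrt h$. Every other neuron has $1-\pi_j(h)\ge c$, because $|u_j^*|=o(\sqrt h)$ on $[0,h]$. Thus $\operatorname{Var}\Xi\ge cn$. The Berry–Esseen theorem now bounds the conditional probability by $C\sqrt\theta+C/\sqrt n$.

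For small $\theta$ these bounds contradict (S15). This proves Theorem 3. ∎

## References

[1] J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*, 1956.

[2] M. Boerlin, C. K. Machens and S. Denève. Predictive coding of dynamical variables in balanced spiking networks. *PLoS Comput. Biol.* 9:e1003258, 2013.

[3] C. van Vreeswijk and H. Sompolinsky. Chaos in neuronal networks with balanced excitatory and inhibitory activity. *Science* 274:1724, 1996.

[4] J. Barral and A. D. Reyes. Synaptic scaling rule preserves excitatory–inhibitory balance and salient neuronal network dynamics. *Nat. Neurosci.* 19:1690, 2016.

[5] J. Kadmon, J. Timcheck and S. Ganguli. Predictive coding in balanced neural networks with noise, chaos and delays. *NeurIPS*, 2020. arXiv:2006.14178.

[6] J. Timcheck, J. Kadmon, K. Boahen and S. Ganguli. Optimal noise level for coding with tightly balanced networks of spiking neurons in the presence of transmission delays. *PLoS Comput. Biol.* 18:e1010593, 2022.

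[7] M. Chalk, B. Gutkin and S. Denève. Neural oscillations as a signature of efficient coding in the presence of synaptic delays. *eLife* 5:e13824, 2016.

[8] D. J. Mar, C. C. Chow, W. Gerstner, R. W. Adams and J. J. Collins. Noise shaping in populations of coupled model neurons. *PNAS* 96:10450, 1999.

[9] T. Tetzlaff, M. Helias, G. T. Einevoll and M. Diesmann. Decorrelation of neural-network activity by inhibitory feedback. *PLoS Comput. Biol.* 8:e1002596, 2012.

[10] J. MacLaurin and P. Vilanova. The hydrodynamic limit of neural networks with balanced excitation and inhibition. arXiv:2412.17273.

[11] C. Quiñinao and J. Touboul. Balanced dynamics in strongly coupled networks. arXiv:2501.11769.

[12] N. Brunel and V. Hakim. Fast global oscillations in networks of integrate-and-fire neurons with low firing rates. *Neural Comput.* 11:1621, 1999.

[13] N. Brunel, F. S. Chance, N. Fourcaud and L. F. Abbott. Effects of synaptic noise and filtering on the frequency response of spiking neurons. *Phys. Rev. Lett.* 86:2186, 2001.

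[14] J. A. Carrillo, M. d. M. González, M. P. Gualdani and M. E. Schonbek. Classical solutions for a nonlinear Fokker–Planck equation arising in computational neuroscience. *Comm. Partial Differential Equations* 38:385, 2013.

[15] G. F. Lawler, M. Bramson and D. Griffeath. Internal diffusion limited aggregation. *Ann. Probab.* 20:2117, 1992.

[16] D. Jerison, L. Levine and S. Sheffield. Logarithmic fluctuations for internal DLA. *J. Amer. Math. Soc.* 25:271, 2012.

[17] M. Siboni, P. Sasorov and B. Meerson. Fluctuations of a swarm of Brownian bees. *Phys. Rev. E* 104:054131, 2021.

[18] O. Vilk, M. Assaf and B. Meerson. Fluctuations and first-passage properties of systems of Brownian particles with reset. arXiv:2205.10273.

[19] G. Gripenberg, S.-O. Londen and O. Staffans. *Volterra Integral and Functional Equations*. Cambridge University Press, 1990.
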